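\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\bU}{\mathbf U}
\newcommand{\bD}{\mathbf D}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\txi}{\wt{\bm\xi}}
\newcommand{\tze}{\wt{\bm\zeta}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\br}{\bar r}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

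\begin{document}

\title[Signals of growing rank under separable noise]{Sharp singular value estimates for deterministic signals of growing rank under noise with separable covariance structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a $p\times n$ signal matrix of rank $r$ observed in noise $A^{1/2}XB^{1/2}$. Su and Wu located the outlier singular values when $r$ is fixed and the signal vectors are random and isotropic, with an error that deteriorates as the tails of $X$ get heavier. They left deterministic signals open. We treat deterministic and random signals of any rank $r\le n^{1-\tau}$, uniformly through the phase transition. A signal at distance $\delta\ge0$ above the threshold produces a singular value that we locate to within $\sqrt{r\delta/n}+(r/n)^{2/3}$, plus a heavy-tail correction. For i.i.d.\ entries the correction is governed by the coherence of the signal, and it vanishes in the model of Su and Wu. Both parts of the error are sharp. We also obtain sticking, delocalization and outlier singular vector estimates, and a data-driven rank estimator that works down to the critical scale. The main tool is a local law, in operator norm, for the resolvent compressed to a deterministic subspace of growing dimension.
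\end{abstract}

\maketitle

\section{Introduction}

Consider a data matrix
\begin{equation}\label{model}
\wt S=S+Z\in\mathbb R^{p\times n},\qquad S=UDV^\top=\sum_{i=1}^r d_i\bu_i\bv_i^\top,\qquad Z=A^{1/2}XB^{1/2},
\end{equation}
where $p\asymp n$, the entries of $X$ are independent, and the positive definite matrices $A$ and $B$ correlate the rows and the columns of the noise. Singular value shrinkage estimates $S$ by keeping the singular vectors of $\wt S$ and modifying its singular values $\wt s_1\ge\wt s_2\ge\cdots$. To choose the modification, one must know which singular values leave the noise bulk, where they land, and how their singular vectors overlap with the signal.

For fixed rank, the answer is a phase transition of the type found in \cite{BBP}. First-order limits for isotropic random signals are in \cite{BGN}, and they underlie the shrinkers of \cite{Nad,GD}. For noise correlated on one side, a matrix equation for the outliers appears in \cite{CCHM}. Rates near the transition were obtained for Wigner matrices \cite{KY13}, spiked covariance matrices \cite{BKYY,DY}, and \eqref{model} with white noise \cite{Ding}.

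For separable noise, the reference result is due to Su and Wu \cite{SW}. They take $r$ fixed, signal vectors generated from i.i.d.\ entries, and $|x_{ij}|\le\phi_n=n^{2/a-1/2}$, which corresponds to $a>4$ finite moments. If $d_i$ exceeds the threshold by $\delta_i>\phi_n+n^{-1/3}$, their main theorem \cite[Theorem 3.2]{SW} locates $\wt s_i$ to within
\begin{equation}\label{SWrate}
\phi_n\delta_i+\sqrt{\delta_i/n}.
\end{equation}
It places the other leading singular values within $\phi_n^2+n^{-2/3}$ of the bulk edge. When $a$ is close to $4$, these errors are barely $o(1)$. Deterministic signals are left as an open problem in \cite[Section 2.2]{SW}. The proofs rest on the local laws of \cite{Yang,DY}. Wang and Qin \cite{WQ} have since removed a third moment condition from those laws for i.i.d.\ entries. Their anisotropic law still concerns one pair of vectors and has $\phi_n$ in its error.

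Less is known for growing rank. P\'ech\'e \cite{Peche} treated deformations of the GUE. Huang \cite{Huang} obtained the accuracy $\sqrt{r/n}$ at a fixed distance above the threshold, for invariant models and for white noise with a log-Sobolev inequality. Shmalo \cite{Shmalo} deduces outlier values and subspaces of rectangular matrices from an operator norm estimate on the compressed resolvent, and verifies that estimate for randomly oriented signals. We adopt the name \emph{subspace local law} from that paper. Summing an isotropic law entry by entry, as in \cite{LWW}, gives such an estimate at the cost of a factor $r$ instead of $\sqrt r$.

This paper makes three contributions. First, for deterministic or random signals of any rank $r\le n^{1-\tau}$, we give locations $\vartheta_i$ and distances $\delta_i$ to the threshold such that
\[
|\wt s_i-\vartheta_i|\prec\phi_*\delta_i^++\sqrt{r\delta_i^+/n}+\phi_*^2+(r/n)^{2/3},\qquad 1\le i\le r .
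\]
For i.i.d.\ entries, $\phi_*=\phi_n\mu^2$, where $\mu$ measures the coherence of the signal. In the signal model of \cite{SW} we then have $\phi_*=0$, so the first term of \eqref{SWrate} disappears. We show that the dependence on $r$ and on $\phi_n\mu^2$ is optimal. Second, we extend sticking, delocalization and the estimates for individual outlier vectors to this setting. For fixed rank and i.i.d.\ entries, this lowers the separation needed for rank estimation from $n^{-1/6}$ in \cite{SW} to $n^{-1/3+\varepsilon}$. Third, we prove the subspace local law behind these results. To our knowledge it is the first for deterministic subspaces that has the factor $\sqrt r$ and holds at the edge and inside the spectrum.

The proof of the subspace law applies the cumulant method of He, Knowles and Rosenthal \cite{HKR} to a Schatten norm, followed by an induction on the dimension and another on the coherence. Locating outliers by counting the signs of the eigenvalues of a monotone matrix function follows \cite{Huang}.

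Section \ref{sec:pre} gives the background and assumptions, Section \ref{sec:main} the main results, and Section \ref{sec:alg} the data-driven estimators. All proofs are in the appendix.

NOTATION: $C$ and $c$ are positive constants that may change between lines. We write $x\lesssim y$ if $x\le Cy$, $x\asymp y$ if $x\lesssim y\lesssim x$, and $x\ll y$ if $x=o(y)$. For symmetric matrices, inequalities are in the sense of quadratic forms. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_q$ is the Schatten norm. We put $x^+=\max(x,0)$ and $\br=r/n$. The numbers of positive and negative eigenvalues are $n_\pm(\cdot)$. The singular values of $Z$ are $s_1\ge s_2\ge\cdots$, and $\txi_i,\tze_i$ are the left and right singular vectors of $\wt S$.

\section{Preliminaries}\label{sec:pre}

\subsection{Background on random matrix theory}
For $z\in\mathbb C^+$, let $(\mathsf M_{1c},\mathsf M_{2c})\in(\mathbb C^+)^2$ be the unique solution of
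\[
\mathsf M_{1c}=-\frac1{nz}\tr A(1+\mathsf M_{2c}A)^{-1},\qquad
\mathsf M_{2c}=-\frac1{nz}\tr B(1+\mathsf M_{1c}B)^{-1}.
\]
These are Stieltjes transforms of measures on $[0,\infty)$ with a common right edge $\lambda_+$ \cite[Section 2.2]{Yang}. We work on the scale of singular values. Put $s_+=\sqrt{\lambda_+}$, $w=E+\mathrm i\eta$, $h_k(w)=w\mathsf M_{kc}(w^2)$, and
\[
H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad G(w)=(H-w)^{-1},\qquad M(w)=M_1\oplus M_2,
\]
where $M_1=-(w+h_2A)^{-1}$ and $M_2=-(w+h_1B)^{-1}$. The matrix $M$ is the deterministic approximation of $G$. We use the vectors
\[
\ba_i=(A^{1/2}e_i,0),\qquad \bb_j=(0,B^{1/2}e_j)\qquad\text{in }\mathbb R^{p+n},
\]
and the control parameters
\[
\rho(w)=\im\sqrt{w-s_+},\qquad \Psi_k(w)=\sqrt{\frac{k\rho(w)}{n\eta}}+\frac k{n\eta}.
\]

\subsection{Model assumption}

\begin{assumption}\label{ass}
Fix $\tau\in(0,1)$ and $a>4$, and let $\phi_n=n^{2/a-1/2}$.
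\begin{itemize}
\item[(i)] The entries of $X$ are real and independent, with $|x_{ij}|\le\phi_n$, $|\E x_{ij}|\le n^{-2-\tau}$, $|\E x_{ij}^2-n^{-1}|\le n^{-2-\tau}$ and $\E x_{ij}^4\le\tau^{-1}n^{-2}$.
\item[(ii)] $\tau\le p/n\le\tau^{-1}$.
\item[(iii)] $A$ and $B$ are deterministic and positive definite, with norms at most $\tau^{-1}$. Each has at least a fraction $\tau$ of its eigenvalues above $\tau$. Moreover $1+\mathsf M_{1c}(\lambda_+)\|B\|\ge\tau$ and $1+\mathsf M_{2c}(\lambda_+)\|A\|\ge\tau$.
\item[(iv)] $1\le r\le n^{1-\tau}$ and $\tau^{-1}\ge d_1\ge\dots\ge d_r>0$.
\item[(v)] One of the following holds.
\begin{itemize}
\item[(D)] $U$ and $V$ are deterministic with orthonormal columns, $U^\top AU\ge\tau$ and $V^\top BV\ge\tau$.
\item[(R)] $U$, $V$ and $X$ are independent. The matrices $U$ and $V$ are obtained from matrices with i.i.d.\ entries of a fixed sub-Gaussian law with mean $0$ and variance $1$, either by dividing by $\sqrt p$ and $\sqrt n$ or by Gram--Schmidt.
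\end{itemize}
\end{itemize}
\end{assumption}

Items (i)--(iii) are the noise assumptions of \cite{SW}, and (R) with fixed $r$ contains their signal model. The two inequalities in (D) exclude signal directions that carry no noise. They hold for every $U$ and $V$ if $A,B\ge\tau$.

We say that \emph{condition} (O) holds if at least one of the following is true:
\begin{itemize}
\item[(O1)] the $x_{ij}$ are i.i.d.\ with mean $0$ and variance $1/n$;
\item[(O2)] $\E x_{ij}^3=0$ for all $i,j$;
\item[(O3)] $A$ or $B$ is diagonal.
\end{itemize}
In these cases the local law for $Z$ is known on the optimal scale. The preprint \cite{WQ} is used only for (O1). Put $\phi_0=0$ under (O), and $\phi_0=n^{-1/6}\phi_n$ otherwise.

For a small constant $c_0$, let
\[
\cR=\{w:\ s_+-c_0\le E\le s_++\tau^{-1}+2,\ 0\le\eta\le c_0\}.
\]
For $\omega>0$, let $\cR(\omega)=\{w\in\cR:\eta\ge n^{-1+\omega}\}$ under (O), and otherwise
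\[
\cR(\omega)=\{w\in\cR:\ E\ge s_+,\ \eta\ge n^{\omega}(n^{-2/3}+\phi_0^2)\}.
\]

\subsection{Effective signal strengths}
Define $r\times r$ matrices $P(w)$, $Q(w)$ and the \emph{coherence} $\mu$ as follows. In model (D),
\begin{gather*}
P=-U^\top M_1U,\qquad Q=-V^\top M_2V,\\
\mu=\sup_{w\in\cR}\max_{i,j}\max\{\|U^\top M_1A^{1/2}e_i\|,\ \|V^\top M_2B^{1/2}e_j\|\}.
\end{gather*}
In model (R), $P=-p^{-1}\tr M_1$ and $Q=-n^{-1}\tr M_2$ are scalar matrices, and $\mu=0$. We always have $\mu\lesssim1$. In model (D) with diagonal $A$ and $B$, $\mu$ is at most a constant times the largest row norm of $U$ and $V$. Set
\[
\phi_*=\phi_n\mu^2+\phi_0,\qquad \sigma=\phi_*+\br^{1/3}.
\]

For real $x\ge s_+$, the matrices $P(x)$ and $Q(x)$ are positive definite. Let $t_1(x)\ge\dots\ge t_r(x)$ be the singular values of $P(x)^{1/2}DQ(x)^{1/2}$, and put
\[
\delta_i=t_i(s_+)-1,\qquad r^+=\#\{i:\delta_i>0\},\qquad \delta_*=\min_{i\le r}|\delta_i|.
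\]
If $\delta_i>0$, let $\vartheta_i$ be the unique solution of $t_i(x)=1$. Otherwise let $\vartheta_i=s_+$. Lemma \ref{lem:M} shows that $\vartheta_i$ is well defined and that $\vartheta_i-s_+\asymp(\delta_i^+)^2$.

In model (R), $P(x)Q(x)$ is the $D$-transform $\mathcal T(x^2)$ of \cite{SW}. In their notation, $\delta_i=d_i/\alpha-1$, and $\vartheta_i^2=\theta(d_i)$ when $\delta_i>0$. In model (D) the threshold depends on the position of the signal relative to $A$ and $B$, and $P$, $D$, $Q$ need not commute.

Finally, let
\[
\bU=U\oplus V,\quad \bD=\begin{pmatrix}0&D\\D&0\end{pmatrix},\quad \cM=-(P\oplus Q),\quad K_0=\bD^{-1}+\cM .
\]

\section{Main results}\label{sec:main}

\begin{definition}[Stochastic domination]
An event holds with high probability if, for each $C$, its probability is at least $1-n^{-C}$ for large $n$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for each $\epsilon>0$ we have $|\xi|\le n^\epsilon\zeta$ with high probability. Both notions are uniform in all parameters that are not declared fixed.
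\end{definition}

\subsection{Results on singular values}
The main theorem needs no separation among the $d_i$, and none from the threshold.

\begin{theorem}\label{thm:value}
Under Assumption \ref{ass}, for $1\le i\le r$,
\begin{equation}\label{eq:value}
|\wt s_i-\vartheta_i|\prec\phi_*\delta_i^++\sqrt{\br\,\delta_i^+}+\phi_*^2+\br^{2/3}.
\end{equation}
For $r<i\le cn$, we have $|\wt s_i-s_+|\prec\phi_0^2+(i/n)^{2/3}$.
\end{theorem}

Under exactly the hypotheses of \cite[Theorem 3.2]{SW}, this gives that theorem with $\phi_n$ replaced by $n^{-1/6}\phi_n$. Under (O) it gives the theorem with $\phi_n$ replaced by $0$. In that case an outlier at a fixed distance from the bulk is located to within $n^{-1/2}$ for every $a>4$, compared with $n^{2/a-1/2}$.

Neither of the first two terms in \eqref{eq:value} can be reduced by a power of $n$.

\begin{theorem}\label{thm:sharp}
Suppose Assumption \ref{ass} and (O) hold, and $\delta_1\ge n^\varepsilon\sigma$ for a fixed $\varepsilon>0$. There is $c>0$ such that the following hold for large $n$.
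\begin{itemize}
\item[(a)] In model (R), let $\sqrt pU$ and $\sqrt nV$ be standard Gaussian matrices, $r\ge2$ and $d_1=\dots=d_r$. Then
$\mathbb P\big(\max_{i\le r}|\wt s_i-\vartheta_i|\ge c\sqrt{\br\delta_1}\big)\ge1/2$.
\item[(b)] In model (D), let $p=n$, $A=B=I$ and $S=d\bu\bu^\top$, so that $\mu\asymp\|\bu\|_\infty$. Suppose $\phi_*\delta_1\ge\sqrt{\delta_1/n}$. Then there is an i.i.d.\ law for the entries of $X$ with
$\mathbb P\big(|\wt s_1-\vartheta_1|\ge c\phi_*\delta_1\big)\ge n^{-2}/2$.
\end{itemize}
\end{theorem}

At $\delta_1=\sigma$ these two terms add up to order $\sigma^2$. This is the order of the last two terms of \eqref{eq:value}, and also of the distance from $\vartheta_1$ to the edge. In this sense $\sigma$ is the width of the transition.

The remaining singular values stick to those of the noise.

\begin{theorem}\label{thm:stick}
Suppose Assumption \ref{ass} and (O) hold, and $\delta_*\ge n^\varepsilon\sigma$ for a fixed $\varepsilon>0$. Then for $1\le i\le cn$,
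\[
|\wt s_{r^++i}-s_i|\prec\frac{\br}{\delta_*+(i/n)^{1/3}} .
\]
\end{theorem}

\subsection{Results on singular vectors}
Let $\by_i=(U^\top\txi_i,V^\top\tze_i)\in\mathbb R^{2r}$ collect the overlaps of the $i$-th singular vectors with the signal. Put $\delta_i^+=0$ for $i>r$. We begin with delocalization.

\begin{theorem}\label{thm:deloc}
Suppose Assumption \ref{ass} and (O) hold. For $1\le i\le cn$, let $\sigma_i=\sigma+\delta_i^++(i/n)^{1/3}$. Then
\[
\|(I+\cM(s_+)\bD)\by_i\|^2+\sigma_i^2\|\by_i\|^2\prec\br+\phi_*^3+(\delta_i^+)^3 .
\]
In particular, in model (R), for $r^+<i\le cn$,
\begin{equation}\label{eq:delocR}
\sum_{j=1}^r\Big(\delta_j^2+\Big(\frac{i+r}n\Big)^{2/3}\Big)\big(\langle\bu_j,\txi_i\rangle^2+\langle\bv_j,\tze_i\rangle^2\big)\prec\frac rn .
\end{equation}
\end{theorem}

For fixed $r$, the right side of \eqref{eq:delocR} is $n^{-1}$. The corresponding numerator in \cite[Theorem 3.4]{SW} is at least $n^{-1}+\phi_n^3$.

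For the outliers, put $\psi_i=\phi_*+\sqrt{\br/\delta_i}$.

\begin{theorem}\label{thm:vector}
Suppose Assumption \ref{ass} holds and $\delta_i\ge n^\varepsilon\sigma$ for a fixed $\varepsilon>0$.
\begin{itemize}
\item[(a)] Suppose $\nu_i=\min\{1,\min_{j\ne i}|t_j(\vartheta_i)-1|\}$ is positive. Let $\bar\bz$ span the kernel of $K_0(\vartheta_i)$, normalized by $\bar\bz^\top\cM'(\vartheta_i)\bar\bz=2$. Then
\[
\min_\pm\|\by_i\pm\bD^{-1}\bar\bz\|\prec\psi_i\sqrt{\delta_i}\,(\delta_i^{-1}+\nu_i^{-1}).
\]
\item[(b)] In model (R), or in model (D) with $r=1$, let $\varphi=-2/(P'/P+Q'/Q)$. Put $\varphi_i^*=\varphi(\vartheta_i)$, $a_{1,i}=P(\vartheta_i)\varphi_i^*$ and $a_{2,i}=Q(\vartheta_i)\varphi_i^*$. With no gap condition,
\begin{gather*}
|\txi_i^\top S\tze_i-\varphi_i^*|+\big|\|U^\top\txi_i\|^2-a_{1,i}\big|+\big|\|V^\top\tze_i\|^2-a_{2,i}\big|\prec\psi_i,\\
\sum_{j=1}^r(d_j-d_i)^2\big(\langle\bu_j,\txi_i\rangle^2+\langle\bv_j,\tze_i\rangle^2\big)\prec\psi_i^2\delta_i .
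\end{gather*}
\end{itemize}
\end{theorem}

The number $\txi_i^\top S\tze_i$ is the best possible weight for $\txi_i\tze_i^\top$ under Frobenius loss. In model (R), $a_{1,i}$ and $a_{2,i}$ are the limiting overlaps of \cite{BGN,SW}, and $\varphi_i^*=d_i\sqrt{a_{1,i}a_{2,i}}$. We do not treat the projections onto clusters of outliers studied in \cite[Theorem 3.5]{SW}.

\subsection{The subspace local law}
The preceding results rest on the following estimate. For $W\in\mathbb R^{(p+n)\times k}$, let $\mu_W(w)$ be the maximum of $\|W^\top M(w)\mathbf c\|$ over $\mathbf c\in\{\ba_i\}\cup\{\bb_j\}$.

\begin{theorem}\label{thm:law}
Suppose Assumption \ref{ass}(i)--(iii) holds, and fix $\omega>0$. Uniformly in $k\ge1$, in deterministic $W\in\mathbb R^{(p+n)\times k}$ with $\|W\|\lesssim1$, and in $w\in\cR(\omega)$ with $\eta\ge n^{\omega}k/n$,
\[
\|W^\top(G(w)-M(w))W\|\prec\phi_n\mu_W(w)^2+\Psi_k(w).
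\]
\end{theorem}

\section{Data-driven rank estimation and shrinkage}\label{sec:alg}

The procedure takes an integer $k$ with $r\le k\le n^{1-\tau}$ and a small fixed $\varepsilon>0$. It does not use $A$, $B$ or $\phi_n$.

\subsection*{Step 1: estimate $r^+$} Set
$\widehat r=\#\{i:\wt s_i>\wt s_{k+1}+n^\varepsilon(k/n)^{2/3}\}$.

\subsection*{Step 2: estimate the shrinker} This step uses the truncation idea of OptShrink \cite{Nad}. Let $\widehat Z$ be $\wt S$ with its top $k$ singular values set to zero, and put
\[
\widehat P(x)=\frac xp\tr(x^2-\widehat Z\widehat Z^\top)^{-1},\qquad
\widehat Q(x)=\frac xn\tr(x^2-\widehat Z^\top\widehat Z)^{-1}.
\]
For $i\le\widehat r$, evaluate at $x=\wt s_i$ the quantities
\[
\widehat\varphi_i=\frac{-2}{\widehat P'/\widehat P+\widehat Q'/\widehat Q},\quad
\widehat d_i=(\widehat P\widehat Q)^{-1/2},\quad
\widehat a_{1,i}=\widehat P\widehat\varphi_i,\quad
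\widehat a_{2,i}=\widehat Q\widehat\varphi_i .
\]
The estimate of $S$ under Frobenius loss is $\sum_{i\le\widehat r}\widehat\varphi_i\txi_i\tze_i^\top$.

\begin{theorem}\label{thm:alg}
Suppose Assumption \ref{ass} and (O) hold.
\begin{itemize}
\item[(a)] If $\delta_*\ge n^\varepsilon(\phi_*+(k/n)^{1/3})$, then $\widehat r=r^+$ with high probability.
\item[(b)] In model (R), if $\delta_i\ge n^\varepsilon(k/n)^{1/3}$, then $i\le\widehat r$ with high probability, and
\[
|\widehat\varphi_i-\txi_i^\top S\tze_i|+|\widehat d_i-d_i|+|\widehat a_{1,i}-a_{1,i}|+|\widehat a_{2,i}-a_{2,i}|\prec\sqrt{\frac k{n\delta_i}} .
\]
\end{itemize}
\end{theorem}

For fixed $r$ in model (R), take $k=\lceil\log n\rceil$. Any separation exceeding $n^{-1/3}$ by a small power of $n$ then suffices, and the error is $(n\delta_i)^{-1/2}$. The guarantees in \cite[Theorems 4.2 and 4.4]{SW} need a separation above both $n^{-1/6}$ and $\phi_n$, and their error has the additional term $\phi_n$. Part (b) is not claimed in model (D), where $P$ and $Q$ are not normalized traces.

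\begin{thebibliography}{99}
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005).
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, \emph{J. Multivariate Anal.} 111 (2012).
\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, On the principal components of sample covariance matrices, \emph{Probab. Theory Related Fields} 164 (2016).
\bibitem{CCHM} F. Chapon, R. Couillet, W. Hachem and X. Mestre, The outliers among the singular values of large rectangular random matrices with additive fixed rank deformation, \emph{Markov Process. Related Fields} 20 (2014).
\bibitem{Ding} X. Ding, High dimensional deformed rectangular matrices with applications in matrix denoising, \emph{Bernoulli} 26 (2020).
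\bibitem{DY} X. Ding and F. Yang, Spiked separable covariance matrices and principal components, \emph{Ann. Statist.} 49 (2021); with supplement, arXiv:1905.13060.
\bibitem{GD} M. Gavish and D. L. Donoho, Optimal shrinkage of singular values, \emph{IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{HKR} Y. He, A. Knowles and R. Rosenthal, Isotropic self-consistent equations for mean-field random matrices, \emph{Probab. Theory Related Fields} 171 (2018).
\bibitem{Huang} J. Huang, Mesoscopic perturbations of large random matrices, arXiv:1412.4193.
\bibitem{KY13} A. Knowles and J. Yin, The isotropic semicircle law and deformation of Wigner matrices, \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{KY17} A. Knowles and J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017).
\bibitem{LY} J. O. Lee and J. Yin, A necessary and sufficient condition for edge universality of Wigner matrices, \emph{Duke Math. J.} 163 (2014).
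\bibitem{LWW} F. Liu, K. Wang and W. Wang, Geometric bias in eigenspace perturbation under random heterogeneous noise, arXiv:2606.11263.
\bibitem{Nad} R. R. Nadakuditi, OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{Peche} S. P\'ech\'e, The largest eigenvalue of small rank perturbations of Hermitian random matrices, \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Shmalo} Y. Shmalo, Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces, arXiv:2608.19594.
\bibitem{SW} P.-C. Su and H.-T. Wu, Data-driven optimal shrinkage of singular values under high-dimensional noise with separable covariance structure, arXiv:2207.03466.
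\bibitem{WQ} Z. Wang and B. Qin, Local laws and outlier eigenvalues for spiked separable covariance matrices, arXiv:2608.29872.
\bibitem{Yang} F. Yang, Edge universality of separable covariance matrices, \emph{Electron. J. Probab.} 24 (2019).
\end{thebibliography}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Background knowledge}

\subsection{Linear algebra tools}
We use Weyl's inequalities $s_{i+r}\le\wt s_i$ and $\wt s_{i+r}\le s_i$, and the following counting identity.

\begin{lemma}\label{lem:count}
Let $x$ be real and outside the spectrum of $H$, let $J$ be real, symmetric and invertible, and let $W$ be real. Then
\[
n_+(H-x+WJ^{-1}W^\top)+n_-(J)=n_+(H-x)+n_-(J+W^\top G(x)W).
\]
\end{lemma}
\begin{proof}
Compute $n_+$ of $\left(\begin{smallmatrix}H-x&W\\W^\top&-J\end{smallmatrix}\right)$ from each of its two Schur complements.
\end{proof}

Let $\cN(x)$ and $\wt\cN(x)$ count the singular values of $Z$ and $\wt S$ that exceed $x>0$. Put
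\[
K(w)=\bD^{-1}+\bU^\top G(w)\bU,\qquad \Omega(w)=K(w)-K_0(w).
\]
The linearization of $\wt S$ is $H+\bU\bD\bU^\top$, and $n_-(\bD^{-1})=r$. Hence
\begin{equation}\label{eq:count}
\wt\cN(x)=\cN(x)+n_-(K(x))-r .
\end{equation}

\subsection{Complex analysis tools}
Write $\kappa=|E-s_+|$. On $\cR$ we have $\rho\asymp\sqrt{\kappa+\eta}$ for $E\le s_+$, and $\rho\asymp\eta/\sqrt{\kappa+\eta}$ for $E\ge s_+$. In particular $\rho\gtrsim\eta$ and $\Psi_k\gtrsim\sqrt{k/n}$. For real $x\ge s_+$ and $1\le i\le r$, let $\ell_i(x)$ be the $(r+i)$-th smallest eigenvalue of $K_0(x)$.

\begin{lemma}\label{lem:M}
On $\cR$ we have $\|M\|\lesssim1$, $0\le\im M\lesssim\rho$, $\im\cM\asymp\rho I$ and $\|\cM(w)-\cM(s_+)\|\lesssim|w-s_+|^{1/2}$. For real $x=s_++\kappa\le s_++\tau^{-1}+1$,
\begin{equation}\label{eq:Mreal}
-\cM(x)\asymp I,\qquad\cM'(x)\asymp\kappa^{-1/2}I,\qquad\|\cM''(x)\|\lesssim\kappa^{-3/2}.
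\end{equation}
The $r$ smallest eigenvalues of $K_0(x)$ are at most $-c$, and $\ell_i(x)=c_i(x)(t_i(x)^{-1}-1)$ with $c_i(x)\asymp1$. For $x<x'$ in this range,
\begin{equation}\label{eq:mono}
\ell_i(x')-\ell_i(x)\asymp\frac{x'-x}{\sqrt{x'-s_+}} .
\end{equation}
Finally, $\vartheta_i$ is well defined, $\vartheta_i\le s_++\tau^{-1}$, and $\vartheta_i-s_+\asymp(\delta_i^+)^2$.
\end{lemma}
\begin{proof}
We use the following facts from \cite[Lemmas 2.6 and 3.4]{Yang}, for $z=w^2$ and $w\in\cR$. We have $|\mathsf M_{kc}(z)|\asymp1$ and $|\mathsf M_{kc}(z)-\mathsf M_{kc}(\lambda_+)|\lesssim|z-\lambda_+|^{1/2}$. The matrices $1+\mathsf M_{2c}A$ and $1+\mathsf M_{1c}B$ have bounded inverses. The measures of $\mathsf M_{kc}$ have densities $\asymp\sqrt{\lambda_+-x}$ near $\lambda_+\asymp1$.

These give $MM^*\asymp I$ and the H\"older bound. Each $h_k$ is the Stieltjes transform of a symmetric measure on $[-s_+,s_+]$, of bounded mass and with a square root edge. Thus $\im h_k\asymp\rho$. The bounds on imaginary parts follow from $\im M_1=M_1M_1^*(\eta+A\im h_2)$, its analogue for $M_2$, and Assumption \ref{ass}(iii),(v).

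Dividing by $\eta$ and letting $\eta\downarrow0$ gives the estimate of $\cM'$. Cauchy's formula and the H\"older bound give that of $\cM''$. On $[s_+,\infty)$ the function $h_2$ is negative and increasing, so $\kappa+\tau s_+\le x+h_2(x)A\le x$. The same holds for $h_1$ and $B$. This proves $-\cM\asymp I$, and also $t_i(x)<d_1/\kappa$.

The matrix $(-\cM)^{-1/2}K_0(-\cM)^{-1/2}$ has eigenvalues $-1\pm t_i^{-1}$. By the min-max principle, congruence by $(-\cM)^{1/2}$ multiplies each ordered eigenvalue by a factor $\asymp1$. Integrating the estimate of $\cM'$ and using min-max again gives \eqref{eq:mono}. If $\delta_i>0$, then $\ell_i(s_+)\asymp-\delta_i$, and the claims on $\vartheta_i$ follow.
\end{proof}

The next lemma carries estimates from the complex plane to the real axis.

\begin{lemma}\label{lem:disc}
Let $f$ be a matrix function, holomorphic near the closed disc $|w-x|\le\varsigma$ with $x$ real, and suppose $\|f\|\le n^C$ there. Let $\cE\ge n^{-C}$. Suppose $\|f(w)\|\lesssim\cE\varsigma/|\im w|$ at the boundary points with $|\im w|\ge n^{-c}\varsigma$. Then $\|f(x)\|+\varsigma\|f'(x)\|\lesssim\cE$.
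\end{lemma}
\begin{proof}
The function $\log^+(\|f\|/\cE)$ is subharmonic. Its boundary average is $O(1)+O(n^{-c}\log n)$, because $\log|\sin\theta|$ is integrable. By the Poisson formula it is $O(1)$ on the disc of radius $\varsigma/2$. Cauchy's formula then bounds $f'(x)$.
\end{proof}

\subsection{Random matrix tools}
Let $\bA=\sum_i\ba_i\ba_i^\top=A\oplus0$ and $\bB=\sum_j\bb_j\bb_j^\top=0\oplus B$. Then
\[
H=\sum_{i,j}x_{ij}\Delta_{ij},\qquad\Delta_{ij}=\ba_i\bb_j^\top+\bb_j\ba_i^\top .
\]
For a given $(i,j)$, write $\Delta=\Delta_{ij}$, $\partial=\partial/\partial x_{ij}$, $\Xi=[\ba_i,\bb_j]$, $\mathsf J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\Gamma=\Xi^\top G\Xi$. For $l\ge1$,
\begin{equation}\label{eq:der}
\partial^lG=(-1)^ll!\,G(\Delta G)^l,\qquad(\Delta G)^l=\Xi\mathsf J(\Gamma\mathsf J)^{l-1}\Xi^\top G .
\end{equation}
Adding $s$ to $x_{ij}$ replaces $\Gamma$ by $(1+s\Gamma\mathsf J)^{-1}\Gamma$. So if $\Gamma$ is bounded, it stays bounded when $x_{ij}$ is moved anywhere in $[-\phi_n,\phi_n]$. We also use $G^\top=G$ and the Ward identity $GG^*=\im G/\eta$.

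\begin{lemma}\label{lem:known}
Suppose Assumption \ref{ass}(i)--(iii) holds, and fix $\omega>0$. Uniformly in $w\in\cR(\omega)$, deterministic unit vectors $\bu,\bv$, $T\in\{\bA,\bB,I_p\oplus0\}$ and $j\le cn$,
\begin{gather}
|\bu^\top(G-M)\bv|\prec\phi_n+\Psi_1,\label{eq:iso}\\
|n^{-1}\tr T(G-M)|\prec(n\eta)^{-1},\label{eq:ave}\\
|s_j-s_+|\prec(j/n)^{2/3}+\phi_0^2.\label{eq:edge}
\end{gather}
Under (O) there are deterministic $\gamma_j$, with $\gamma_1=s_+$ and $\gamma_j-\gamma_{j+1}\asymp j^{-1/3}n^{-2/3}$, such that
\begin{equation}\label{eq:rigid}
|s_j-\gamma_j|\prec j^{-1/3}n^{-2/3}.
\end{equation}
\end{lemma}
\begin{proof}
Apart from case (O1), these are the local laws and rigidity estimates of \cite[S.3.9 and S.3.11]{DY}, which build on \cite{Yang}, written with $z=w^2$. Without (O2) or (O3), those local laws require $n^{1/2}(\Psi_1^2+\phi_n/(n\eta))\le n^{-c}$. This holds on the corresponding $\cR(\omega)$, since there $\rho\lesssim\sqrt\eta$ and $n^{-2/3}+\phi_0^2\ge n^{-1/2}\phi_n$. The rigidity error in that case is at most a constant times $n^{-2/3}+n^{-5/6}j^{1/3}+n^{-1/3}\phi_n^2$, which gives \eqref{eq:edge}.

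Under (O1), \eqref{eq:iso} and \eqref{eq:rigid} are \cite[Theorems 2.13 and 2.15]{WQ}, and \eqref{eq:edge} follows. The averaged law in \cite[Theorem 2.13]{WQ} gives \eqref{eq:ave} with an additional error $\phi^2/\sqrt\eta$ when $\max|x_{ij}|\prec\phi$. This is negligible for $\phi=n^{-1/2}$. We remove it in general by a comparison in the style of \cite{LY,KY17,Yang}.

Let $X^0$ have i.i.d.\ entries with the two-point law that matches the first three moments of $x_{11}$. These entries are $O(n^{-1/2})$, so \eqref{eq:ave} holds for $X^0$. Let $X^t$ have i.i.d.\ entries drawn from the law of $x_{11}$ with probability $t$, and from the two-point law otherwise. It satisfies (i) and (O1) uniformly in $t$. Thus, by \eqref{eq:iso}, all its matrices $\Gamma$ are bounded with high probability.

Put $\theta=n^{-1}\tr T(G-M)$. On this event, \eqref{eq:der} and the Ward identity give $|\partial^l\theta|\lesssim(n\eta)^{-1}$ for $1\le l\le4$ and every value of $x_{ij}$ in $[-\phi_n,\phi_n]$. Hence, for a fixed integer $q\geq 2$ and all those values,
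\[
\big|\partial^4|\theta|^{2q}\big|\lesssim|\theta(X^t)|^{2q}+(n\eta)^{-2q}.
\]
The derivative in $t$ of $\E|\theta(X^t)|^{2q}$ is the sum over $(i,j)$ of the differences between the expectations with $x_{ij}$ drawn from the two laws. Expand each in $x_{ij}$ about $0$. The terms up to order three cancel, and both fourth moments are $O(n^{-2})$. Therefore
\[
\Big|\frac{d}{dt}\E|\theta(X^t)|^{2q}\Big|\lesssim\E|\theta(X^t)|^{2q}+(n\eta)^{-2q}.
\]
Gr\"onwall's and Markov's inequalities give \eqref{eq:ave} at $t=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:law}}

Fix $w$ as in the theorem. The main step turns a bound of order one into the sharp bound.

\begin{lemma}\label{lem:step}
In the setting of Theorem \ref{thm:law}, suppose the following.
\begin{itemize}
\item[(H1)] Uniformly in deterministic $W_1,W_2\in\mathbb C^{(p+n)\times k}$ of norm at most $1$, we have $\|W_1^\top GW_2\|\le C$ with high probability.
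\item[(H2)] There is a deterministic $\widehat\mu\lesssim1$ with $\mu_W\le\widehat\mu$ and $\|W^\top G\ba_i\|+\|W^\top G\bb_j\|\prec\widehat\mu$ for all $i,j$.
\end{itemize}
Then $\|W^\top(G-M)W\|\prec\Lambda:=\phi_n\widehat\mu^2+\Psi_k$.
\end{lemma}

\begin{proof}
\textbf{Step I. Expand a Schatten moment.}
Fix an integer $q\ge2$. Put
\[
\Theta=W^\top(G-M)W,\quad R=\|\Theta\|_{2q},\quad Y=\bar\Theta(\Theta\bar\Theta)^{q-1},\quad F=MW .
\]
Since $\Theta$ is symmetric, $R^{2q}=\tr\Theta Y$. Let $\Sigma[T]=n^{-1}\tr(\bB T)\bA+n^{-1}\tr(\bA T)\bB$. Then $M^{-1}=-w-\Sigma[M]$, so $G-M=-M(H+\Sigma[M])G$. Hence
\begin{equation}\label{eq:start}
\E R^{2q}=-\sum_{i,j}\E\,x_{ij}\Phi_{ij}-\E\tr(F^\top\Sigma[M]GWY),\qquad\Phi_{ij}=\tr(F^\top\Delta_{ij}GWY).
\end{equation}
Let $\mathfrak c_m=\mathfrak c_m(i,j)$ be the cumulants of $x_{ij}$. They satisfy
\[
|\mathfrak c_1|+|\mathfrak c_2-n^{-1}|\lesssim n^{-2},\qquad|\mathfrak c_3|\lesssim n^{-3/2},\qquad|\mathfrak c_m|\lesssim n^{-2}\phi_n^{m-4}\quad(m\ge4).
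\]
We use the cumulant expansion
\[
\E\,x_{ij}\Phi_{ij}=\sum_{m=1}^{m_0}\frac{\mathfrak c_m}{(m-1)!}\E\,\partial^{m-1}\Phi_{ij}+O\Big(\phi_n^{m_0+1}\E\sup_{|x_{ij}|\le\phi_n}|\partial^{m_0}\Phi_{ij}|\Big).
\]
It is exact for polynomials of degree below $m_0$, and follows in general from Taylor's formula.

By \eqref{eq:der}, $\partial^{m-1}\Phi_{ij}$ is a linear combination, with coefficients independent of $(i,j)$, of boundedly many terms
\begin{equation}\label{eq:term}
\tr(E_1Y_1E_2Y_2\cdots E_tY_t),\qquad1\le t\le\min(m,2q).
\end{equation}
Here $E_1=F^\top(\Delta G)^{l_1}W$. For $s\ge2$, $E_s$ is $W^\top G(\Delta G)^{l_s}W$ or its complex conjugate. The orders satisfy $l_s\ge1$ and $\sum_sl_s=m$. The $Y_s$ are products of $\Theta$ and $\bar\Theta$ with $2q-t$ factors in total, and do not depend on $(i,j)$.

When $\Gamma$ is bounded, \eqref{eq:term} is $O(n^{4q})$ uniformly in $|x_{ij}|\le\phi_n$, and this exponent does not depend on $m$. All quantities have deterministic polynomial bounds, so we may discard the complement of any high probability event. Since $\phi_n\le n^{-c}$, a large fixed $m_0$ makes the total remainder $O(n^{-q})=O(\Lambda^{2q})$.

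\smallskip
\textbf{Step II. Prepare some bounds.}
All estimates below hold with high probability. Put
\[
L=\frac{\rho+\Psi_k+\|\Theta\|}\eta,\qquad\chi=\sqrt{\frac{kL}n},\qquad\bar\chi=\chi+\phi_n\widehat\mu^2 .
\]
By (H1) and the definition of $\Psi_k$,
\begin{equation}\label{eq:chi}
1\lesssim L\lesssim n,\qquad\Psi_k\lesssim\chi\lesssim1,\qquad\bar\chi^2\lesssim\Lambda(\Lambda+R).
\end{equation}
Let $f_i=F^\top\ba_i$, $f_j'=F^\top\bb_j$, $g_i=W^\top G\ba_i$ and $g_j'=W^\top G\bb_j$. These vectors are bounded, by (H1). The Ward identity, Lemma \ref{lem:M} and \eqref{eq:ave} give
\begin{equation}\label{eq:bessel}
\sum_if_if_i^*\lesssim I,\qquad\sum_ig_ig_i^*\lesssim LI,\qquad\sum_{i,j}|\ba_i^\top G\bb_j|^2\lesssim\frac{\im\tr\bA G}\eta\prec nL .
\end{equation}
The first two bounds also hold for $f'$ and $g'$. With $\alpha_i=\|f_i\|+\|g_i\|$ and $\beta_j=\|f'_j\|+\|g'_j\|$, we get
\begin{equation}\label{eq:ab}
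\frac1n\sum_i\alpha_i^2+\frac1n\sum_j\beta_j^2\lesssim\chi^2,\qquad\alpha_i+\beta_j\prec\widehat\mu .
\end{equation}
By \eqref{eq:der}, each $E_s$ has rank at most two, and
\begin{equation}\label{eq:Es}
\|E_s\|\lesssim\alpha_i^2+\beta_j^2\ \text{ always},\qquad\|E_s\|\lesssim\alpha_i\beta_j\ \text{ if }l_s=1 .
\end{equation}

We claim that each term \eqref{eq:term}, multiplied by $\mathfrak c_m$ and summed over $(i,j)$, is
\begin{equation}\label{eq:claim}
O_\prec\big(k^{1/q}\,\bar\chi^{\,t}R^{2q-t}\big),
\end{equation}
provided that the term with $m=2$, $t=1$ is combined with the last term of \eqref{eq:start}.

\smallskip
\textbf{Step III. Orders one and two.}
The contributions of $\mathfrak c_1$ and of $\mathfrak c_2-n^{-1}$ are $O(\chi^2R^{2q-t})$ with $t\le2$, by \eqref{eq:ab} and \eqref{eq:Es}. So we may take $m=2$ and $\mathfrak c_2=n^{-1}$.

Let $t=1$. We have $n^{-1}\sum_{i,j}\Delta G\Delta=\Sigma[G]+n^{-1}(\bA G\bB+\bB G\bA)$, so the combined term is
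\[
\tr\Big(F^\top\big(\Sigma[G-M]+n^{-1}(\bA G\bB+\bB G\bA)\big)GWY\Big).
\]
By (H1) and the Ward identity, $\|GW\|$, $\|G\bA F\|$ and $\|G\bB F\|$ are $O(\eta^{-1/2})$. Together with \eqref{eq:ave} and (H1), this shows that the matrix multiplying $Y$ has norm $O_\prec((n\eta)^{-1})$. H\"older's inequality gives $\|Y\|_1\le k^{1/2q}R^{2q-1}$, and \eqref{eq:claim} follows.

Let $t=2$. Then $E_1=f_ig_j'^\top+f_j'g_i^\top$ and $E_2=\hat g_i\hat g_j'^\top+\hat g_j'\hat g_i^\top$, where $\hat g$ is $g$ or $\bar g$. We treat the part $f_ig_j'^\top$ of $E_1$; the other part is symmetric. Put
\[
T_1=\sum_i\hat g_if_i^\top,\qquad T_2=\sum_j\hat g_j'g_j'^\top .
\]
The matrix $T_1$ is $W^\top G\bA F$ or $W^\top\bar G\bA F$, so $\|T_1\|\lesssim1$ by (H1). Also $\|T_2\|\lesssim L$ by \eqref{eq:bessel}. The sum over $(i,j)$ equals
\[
n^{-1}\tr(Y_1T_1Y_2^\top T_2)+n^{-1}\tr(Y_1T_2)\tr(Y_2T_1^\top).
\]
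The first term is $O(n^{-1}kLR^{2q-2})$. For the second, H\"older's inequality gives $\|Y_1\|_1\|Y_2\|_1\le k^{1+1/q}R^{2q-2}$. Both satisfy \eqref{eq:claim}.

\smallskip
\textbf{Step IV. Order three.}
Since $\prod_s\|Y_s\|\le R^{2q-t}$, we may normalize $\|Y_s\|=1$ and aim for the bound $\chi^t$. By cyclicity, \eqref{eq:term} has the form $\tr(\Delta T_1\Delta T_2\Delta T_3)$. Up to conjugating some resolvents, the three matrices $T_l$ are of the following types.
\[
\begin{array}{c|c|c}
\text{type}&\text{number of occurrences}&e(T)\\\hline
G&3-t&1\\
GWY_sW^\top G&t-1&\chi\\
GWY_tF^\top&1&\chi/\sqrt L
\end{array}
\]
Call $\ba_i^\top T\ba_i$ and $\bb_j^\top T\bb_j$ \emph{diagonal} entries of $T$, and $\ba_i^\top T\bb_j$ and $\bb_j^\top T\ba_i$ \emph{mixed} entries. All of them are bounded. By \eqref{eq:bessel}, the $\ell^2$ norms of the diagonal entries of the three types are $O_\prec(\sqrt n)$, $O(\sqrt{kL})$ and $O(\sqrt k)$. Those of the mixed entries are $O_\prec(\sqrt{nL})$, $O(\sqrt kL)$ and $O(\sqrt{kL})$. In other words, they are $O_\prec(\sqrt n\,e(T))$ and $O_\prec(\sqrt{nL}\,e(T))$, respectively.

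Expand the three factors $\Delta$. Each resulting product contains $\ba_i$ and $\bb_j$ three times each, so there are two cases.

\emph{Case (a): one diagonal entry in $i$, one in $j$, and one mixed entry.} By Cauchy--Schwarz, the sum of the absolute values, times $n^{-3/2}$, is
\[
O_\prec\big(n^{-3/2}\cdot n\sqrt{nL}\;e(T_1)e(T_2)e(T_3)\big)=O_\prec(\chi^t).
\]

\emph{Case (b): three mixed entries.} Apply Cauchy--Schwarz to the factor of the third type and one other factor, and bound the remaining factor by a constant. If $t=1$, this gives $n^{-3/2}\sqrt{kL}\sqrt{nL}\lesssim\chi$. If $t\ge2$, choose the other factor to be of the second type. This gives $n^{-3/2}kL^{3/2}\le\chi^3\lesssim\chi^t$.

\smallskip
\textbf{Step V. Orders $m\ge4$.}
Normalize $\|Y_s\|=1$ again, and use \eqref{eq:ab} and \eqref{eq:Es}. If at least two of the $l_s$ equal $1$, the contribution is $O_\prec(\phi_n^{m-4}\widehat\mu^{2t-4}\chi^4)$. For $t\le4$ this is $O_\prec(\chi^t)$. For $t>4$ it is $O_\prec((\phi_n\widehat\mu^2)^{t-4}\chi^4)$, since $m\ge t$.

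Otherwise $m\ge2t-1$, and the contribution is $O_\prec(\phi_n^{m-4}\widehat\mu^{2t-2}\chi^2)$. For $t\le2$ this is $O_\prec(\chi^t)$. For $t\ge3$ we have $m-4\ge t-2$, so it is $O_\prec((\phi_n\widehat\mu^2)^{t-2}\chi^2)$. This completes the proof of \eqref{eq:claim}.

\smallskip
\textbf{Step VI. Conclude.}
By \eqref{eq:chi}, $\bar\chi^tR^{2q-t}\lesssim\Lambda^{1/2}(\Lambda+R)^{2q-1/2}$ for $t\ge1$. Since $k\le n$, we obtain
\[
\E(\Lambda+R)^{2q}\lesssim\Lambda^{2q}+n^{2/q}\Lambda^{1/2}\,\E(\Lambda+R)^{2q-1/2}.
\]
H\"older's inequality yields $\E R^{2q}\lesssim n^8\Lambda^{2q}$. As $q$ is arbitrary, Markov's inequality gives $\|\Theta\|\prec\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
By decreasing $\omega$, we may multiply the number of columns by a constant whenever needed.

\emph{Induction on the dimension.} We show that
\begin{equation}\label{eq:two}
\|W_1^\top(G-M)W_2\|\prec\phi_n+\Psi_k
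\end{equation}
for bounded deterministic complex $W_1,W_2$ with $k$ columns. For $k=1$ this is \eqref{eq:iso}. Choose a constant $\omega'>0$ such that $\phi_n+\Psi_k\le n^{-2\omega'}$ for all admissible $k$.

Suppose \eqref{eq:two} holds for $k'$, and let $k'<k\le n^{\omega'}k'$ be admissible. Split a matrix with $2k$ columns into $O(n^{\omega'})$ blocks of at most $k'$ columns. The norm of an $m\times m$ block matrix is at most $m$ times the largest norm of a block. So any compression of $G-M$ with $2k$ columns is $O_\prec(n^{-\omega'})$. This gives (H1) for $2k$ columns, and hence (H2) with $\widehat\mu=C$. Lemma \ref{lem:step} applied to $[W_1,W_2]$ proves \eqref{eq:two} for real matrices, and linearity gives the complex case. After $O(1/\omega')$ steps we have \eqref{eq:two}, and thus (H1), for all admissible $k$.

\emph{Induction on the coherence.} If $\Psi_k\ge\phi_n$, the theorem follows from \eqref{eq:two}. We show that for each fixed $l\ge0$, all admissible $k$ and all $W$,
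\begin{equation}\label{eq:coh}
\|W^\top(G-M)W\|\prec\phi_n(\mu_W+\phi_n^l)^2+\Psi_k .
\end{equation}
The case $l=0$ is \eqref{eq:two}. Assume \eqref{eq:coh} for $l$, and let $\Psi_k<\phi_n$. Put $\lambda=\mu_W+\phi_n^l+(\Psi_k/\phi_n)^{1/2}\lesssim1$. For $\mathbf c\in\{\ba_i\}\cup\{\bb_j\}$, the matrix $[W,\lambda\mathbf c]$ has coherence $O(\lambda)$. Applying \eqref{eq:coh} to it gives
\[
\lambda\|W^\top(G-M)\mathbf c\|\prec\phi_n\lambda^2 .
\]
So (H2) holds for $W$ with $\widehat\mu=\mu_W+\phi_n\lambda$, and Lemma \ref{lem:step} gives \eqref{eq:coh} for $l+1$. Finally take $l$ with $\phi_n^{2l+1}\le n^{-1/2}\lesssim\Psi_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:value}}

We first fix the event used in the remaining proofs.

\begin{lemma}\label{lem:event}
Fix a small $\epsilon>0$. With high probability,
\begin{equation}\label{eq:E1}
\|\Omega(w)\|\le n^\epsilon(\phi_*+\Psi_r(w))\quad\text{for all }w\in\cR(\epsilon)\text{ with }\eta\ge n^\epsilon\br,
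\end{equation}
and, for all real $x=s_++\kappa$ with $n^{4\epsilon}\sigma^2\le\kappa\le\tau^{-1}+1$,
\begin{equation}\label{eq:E2}
x>s_1,\qquad\|\Omega(x)\|+\kappa\|\Omega'(x)\|\lesssim n^\epsilon(\phi_*+\br^{1/2}\kappa^{-1/4}).
\end{equation}
\end{lemma}
\begin{proof}
The function $\Omega$ has a polynomial Lipschitz constant for $\eta\ge1/n$. By a net argument, it suffices to prove \eqref{eq:E1} at each single $w$. In model (D), this is Theorem \ref{thm:law} with $W=\bU$.

In model (R), first take the version without Gram--Schmidt. For a unit vector $e\in\mathbb R^r$, the coordinates of $\sqrt pUe$ are independent, centered and uniformly sub-Gaussian, with variance $1$. For real symmetric $T$ with $\|T\|\le1$, the Hanson--Wright inequality \cite{RV} gives
\[
\mathbb P\big(|e^\top U^\top TUe-p^{-1}\tr T|>t\big)\le2e^{-cp\min(t,t^2)} .
\]
A net of size $9^r$ yields $\|U^\top TU-p^{-1}\tr T\|\prec\sqrt{\br}$. Also $\|U^\top\mathbf c\|\prec\sqrt{\br}$ for every bounded deterministic $\mathbf c$. Gram--Schmidt replaces $U$ by $UO^{-1}$, where $O^\top O=U^\top U=I+O_\prec(\sqrt{\br})$. This preserves both bounds, as one sees by conjugating $U^\top(T-p^{-1}\tr T)U$. The same holds for $V$. Therefore
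\[
\|\bU^\top M\bU-\cM\|+\mu_{\bU}\prec\sqrt{\br}\lesssim\Psi_r,
\]
and $\|\bU\|\le2$ with high probability. Condition on $U,V$ and apply Theorem \ref{thm:law} to obtain \eqref{eq:E1}.

By \eqref{eq:edge}, we may assume $s_1\le s_++n^\epsilon\sigma^2$. So $\Omega$ is holomorphic and $O(n)$ on the disc of radius $c\kappa$ about $x$. At boundary points with $|\eta|\ge n^\epsilon\sigma^2$, \eqref{eq:E1} and complex conjugation give
\[
\|\Omega\|\lesssim n^\epsilon\big(\phi_*+\br^{1/2}\kappa^{-1/4}+\br/|\eta|\big).
\]
Since $\br/\kappa\le\br^{1/2}\kappa^{-1/4}$, Lemma \ref{lem:disc} proves \eqref{eq:E2}.
\end{proof}

From now on we work on this event. We also assume that \eqref{eq:edge}, and \eqref{eq:rigid} under (O), hold with the factor $n^\epsilon$. When a theorem contains $\varepsilon$, we take $\epsilon<\varepsilon/10$.

\begin{proof}[Proof of Theorem \ref{thm:value}]
Let $i\le r$, $\delta=\delta_i^+$ and $\cE=\phi_*\delta+\sqrt{\br\delta}+\sigma^2$. Since $\phi_*\le\sigma$ and $\br\le\sigma^3$,
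\[
\phi_*(\delta+\sigma)+\sqrt{\br(\delta+\sigma)}\lesssim\cE\lesssim(\delta+\sigma)^2 .
\]
Take $x=s_++\kappa=\vartheta_i+n^{5\epsilon}\cE$. Then $n^{5\epsilon}\sigma^2\le\kappa\lesssim n^{5\epsilon}(\delta+\sigma)^2$. As $\ell_i(\vartheta_i)\ge0$, \eqref{eq:mono} and \eqref{eq:E2} give
\[
\sqrt\kappa\,\ell_i(x)\gtrsim n^{5\epsilon}\cE,\qquad
\sqrt\kappa\,\|\Omega(x)\|\lesssim n^\epsilon(\phi_*\kappa^{1/2}+\br^{1/2}\kappa^{1/4})\lesssim n^{7\epsilon/2}\cE .
\]
So the $(r+i)$-th smallest eigenvalue of $K(x)$ is positive. Since $\cN(x)=0$, \eqref{eq:count} gives $\wt\cN(x)<i$, that is, $\wt s_i\le x$.

For the lower bound, suppose first that $\vartheta_i-s_+\ge2n^{5\epsilon}\cE$, and take $x=\vartheta_i-n^{5\epsilon}\cE$. Then $\kappa\asymp\delta^2$, and the same two estimates hold with $-\ell_i(x)$ in place of $\ell_i(x)$. So the $(r+i)$-th smallest eigenvalue of $K(x)$ is negative, and $\wt s_i>x$. If instead $\vartheta_i-s_+<2n^{5\epsilon}\cE$, then
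\[
\wt s_i\ge s_{2r}\ge s_+-Cn^\epsilon\sigma^2\ge\vartheta_i-3n^{5\epsilon}\cE .
\]
This proves \eqref{eq:value}. For $i>r$, use $s_{2i}\le\wt s_i\le s_1$ and \eqref{eq:edge}.
\end{proof}

\section{Proof of Theorem \ref{thm:stick}}

By Lemma \ref{lem:M}, $K_0(s_+)$ has $r+r^+$ negative eigenvalues, and all its eigenvalues have modulus at least $2c_1\delta_*$ for some $c_1>0$. Put $\eta=n^{3\epsilon}\br/\delta_*$, so that $\eta\ll\delta_*^2$. Let $x$ lie outside the spectrum of $H$, with $|x-s_+|\le c_2\delta_*^2$, and let $w=x+\mathrm i\eta$.

We have $\rho\lesssim\delta_*$, so $\Psi_r\lesssim n^{-3\epsilon/2}\delta_*$, and \eqref{eq:E1} gives $\|\Omega(w)\|\ll\delta_*$. For small $c_2$, the H\"older bound in Lemma \ref{lem:M} then gives $\|K(w)-K_0(s_+)\|\le c_1\delta_*$. Hence $J=\re K(w)$ satisfies
\[
n_-(J)=r+r^+,\qquad\|J^{-1}\|\,\|\im K(w)\|\le1 .
\]
Put $W=\eta((H-x)^2+\eta^2)^{-1/2}\bU$, so that $W^\top W=\eta\im K(w)$. The identity
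\[
\frac1u=\frac u{u^2+\eta^2}+\frac{\eta^2}{u(u^2+\eta^2)}
\]
gives $K(x)=J+W^\top G(x)W$. Combining \eqref{eq:count} with Lemma \ref{lem:count} for this $J$ and $W$, we find
\[
\wt\cN(x)=r^++n_+(H+WJ^{-1}W^\top-x),\qquad\|WJ^{-1}W^\top\|\le\eta .
\]
Therefore $\cN(x+\eta)\le\wt\cN(x)-r^+\le\cN(x-\eta)$.

If $i\le c_3n\delta_*^3$ with $c_3$ small, then $|s_i-s_+|\le c_2\delta_*^2/2$ by \eqref{eq:rigid}. Choosing $x$ in $(s_i+\eta,s_i+2\eta)$ and in $(s_i-2\eta,s_i-\eta)$ gives $|\wt s_{r^++i}-s_i|\le2\eta$. If $i>c_3n\delta_*^3$, then $i\gg r$. Both $\wt s_{r^++i}$ and $s_i$ lie in $[s_{i+2r},s_{i-r}]$, whose length is $O_\prec(\br(i/n)^{-1/3})$ by \eqref{eq:rigid}. \qed

\section{Proof of Theorem \ref{thm:deloc}}

Let $\bx=(\txi_i,\tze_i)$, $\by=\by_i=\bU^\top\bx$, $\bz=\bD\by$ and $w=\wt s_i+\mathrm i\eta$. The eigenvalue equation reads $(H-w)\bx=-\mathrm i\eta\bx-\bU\bz$. Multiplying by $\bU^\top G(w)$ and using the Ward identity, we get
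\[
K(w)\bz=-\mathrm i\eta\,\bU^\top G(w)\bx,\qquad\|K(w)\bz\|^2\le2\eta\|\im K(w)\| .
\]
Suppose that $\eta$ satisfies
\begin{equation}\label{eq:choice}
\|\Omega(w)\|\ll\rho\asymp|w-s_+|^{1/2}.
\end{equation}
Then $\im K(w)\asymp\rho I$, so $\|K(w)\bz\|^2\lesssim\eta\rho$. Moreover $\rho\|\bz\|^2\lesssim|\bz^\top K(w)\bz|$, so $\|\bz\|^2\lesssim\eta/\rho$. We have $\by=K(w)\bz-(\cM+\Omega)\bz$ and $\|K(w)-K_0(s_+)\|\lesssim\rho$. It follows that
\begin{equation}\label{eq:dl}
\|K_0(s_+)\bz\|^2+\rho^2\|\by\|^2\lesssim\eta\rho .
\end{equation}
Note that $K_0(s_+)\bz=(I+\cM(s_+)\bD)\by$. It remains to choose $\eta$. Put $\sigma'=\sigma+\delta_i^+$.

\emph{Case (a): $(i/n)^{1/3}\le n^{2\epsilon}\sigma'$.} Take $\eta=n^{5\epsilon}\sigma'^2$. If $\eta>c_0$, the left side in the theorem is $O(1)=O(n^{8\epsilon}\sigma'^3)$. Otherwise, Theorem \ref{thm:value} gives $|\wt s_i-s_+|\lesssim\eta$ with high probability. So $\rho\asymp|w-s_+|^{1/2}\asymp n^{5\epsilon/2}\sigma'\gtrsim\sigma_i$. Also $\Psi_r\lesssim\sigma'$, so \eqref{eq:E1} gives \eqref{eq:choice}. The right side of \eqref{eq:dl} is $O(n^{8\epsilon}\sigma'^3)$.

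\emph{Case (b): $(i/n)^{1/3}>n^{2\epsilon}\sigma'$.} Then $i>n^{6\epsilon}r$, and Weyl's inequalities with \eqref{eq:rigid} give $s_+-\wt s_i\asymp\sigma_i^2$. Take $\eta=n^{3\epsilon}\br/\sigma_i\le\sigma_i^2$. Then $\rho\asymp|w-s_+|^{1/2}\asymp\sigma_i$ and $\phi_*+\Psi_r\lesssim n^{-3\epsilon/2}\sigma_i$, so \eqref{eq:choice} holds. The right side of \eqref{eq:dl} is $O(n^{3\epsilon}\br)$.

This proves the first claim. In model (R), $I+\cM(x)\bD$ is the direct sum over $j$ of the bounded matrices
\begin{equation}\label{eq:block}
\begin{pmatrix}1&-P(x)d_j\\-Q(x)d_j&1\end{pmatrix},\qquad\text{with determinant }1-t_j(x)^2 .
\end{equation}
The smallest singular value of the $j$-th block is therefore $\gtrsim|t_j(x)-1|$. Taking $x=s_+$ gives \eqref{eq:delocR}. \qed

\section{Proof of Theorem \ref{thm:vector}}

Keep $\bx,\by,\bz$ as above, and drop the index $i$ from $\wt s_i,\vartheta_i,\delta_i,\psi_i,\nu_i$. Since $\psi\le\sigma\le n^{-\varepsilon}\delta$, Theorem \ref{thm:value} gives $|\wt s-\vartheta|\prec\psi\delta$ and $\wt s-s_+\asymp\delta^2$. By \eqref{eq:Mreal} and \eqref{eq:E2},
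\[
\|K(\wt s)-K_0(\vartheta)\|\prec\psi,\qquad\|K'(\wt s)-\cM'(\vartheta)\|\prec\psi/\delta^2,\qquad\cM'(\vartheta)\asymp\delta^{-1}I .
\]
The eigenvalue equation gives $\bx=-G(\wt s)\bU\bz$. Hence $K(\wt s)\bz=0$ and $\bz^\top K'(\wt s)\bz=\|\bx\|^2=2$. Consequently
\begin{equation}\label{eq:V}
\|\bz\|^2\asymp\delta,\qquad\|K_0(\vartheta)\bz\|\prec\psi\sqrt\delta,\qquad\bz^\top\cM'(\vartheta)\bz=2+O_\prec(\psi/\delta).
\end{equation}

(a) By Lemma \ref{lem:M}, the kernel of $K_0(\vartheta)$ is one-dimensional, and the other eigenvalues have modulus $\gtrsim\nu$. So $\bz=\lambda\bar\bz+\mathbf e$ with $\|\mathbf e\|\prec\psi\sqrt\delta/\nu$. The triangle inequality in the norm defined by $\cM'(\vartheta)$ gives $||\lambda|-1|\prec\psi/\delta+\psi/\nu$. The claim follows from $\|\bar\bz\|\asymp\sqrt\delta$, $\by=K_0(\vartheta)\bz-\cM(\vartheta)\bz$ and $\bD^{-1}\bar\bz=-\cM(\vartheta)\bar\bz$.

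(b) Write $\by=(y_1,y_2)$ and $\bz=(z_1,z_2)=(Dy_2,Dy_1)$, and evaluate the scalars $P,Q$ at $\vartheta$. By \eqref{eq:V}, $y_1=Pz_1+O_\prec(\psi\sqrt\delta)$ and $y_2=Qz_2+O_\prec(\psi\sqrt\delta)$. The number $\varphi^{\rm or}=\txi_i^\top S\tze_i$ equals both $y_1^\top z_1$ and $y_2^\top z_2$. So
\[
\varphi^{\rm or}=P\|z_1\|^2+O_\prec(\psi\delta)=Q\|z_2\|^2+O_\prec(\psi\delta).
\]
Inserting this in the last relation of \eqref{eq:V} gives $-(P'/P+Q'/Q)\varphi^{\rm or}=2+O_\prec(\psi/\delta)$. The prefactor is $\asymp\delta^{-1}$, so $\varphi^{\rm or}=\varphi_i^*+O_\prec(\psi)$. Also $\|y_1\|^2=P\varphi^{\rm or}+O_\prec(\psi\delta)$, and similarly for $y_2$. The last claim follows from the second relation of \eqref{eq:V} and from \eqref{eq:block}, since $t_j(\vartheta_i)=d_j/d_i$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

Write $\delta=\delta_1$ and $\vartheta=\vartheta_1$.

(a) Evaluate $P,Q$ at $\vartheta$. The matrix $K_0(\vartheta)$ has the eigenvalues $0$ and $-(P+Q)$, each with multiplicity $r$. The columns of $O=(P+Q)^{-1/2}(\sqrt QI_r,\sqrt PI_r)^\top$ are an orthonormal basis of its kernel. Taking the Schur complement with respect to the orthogonal complement of the kernel shows that the top $r$ eigenvalues of $K(\vartheta)$ equal those of $O^\top\Omega(\vartheta)O$ up to $O(\|\Omega(\vartheta)\|^2)$. By \eqref{eq:E2}, this error is $o(\sqrt{\br/\delta})$.

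The columns of $\bU O$ are $T\mathbf g_1,\dots,T\mathbf g_r$. Here the $\mathbf g_j$ are independent standard Gaussian vectors, and $T$ is deterministic and diagonal with entries $\asymp n^{-1/2}$. Since $O^\top\cM O$ is scalar, the $(j,1)$ entry of $O^\top\Omega O$ is $\mathbf g_j^\top TG(\vartheta)T\mathbf g_1$ for $j\ge2$. By \eqref{eq:rigid}, at least $cn\delta^3$ eigenvalues of $H$ lie within $C\delta^2$ of $\vartheta$. So $\|TG(\vartheta)T\|_2^2\gtrsim(n\delta)^{-1}$.

A nonnegative quadratic form in centered Gaussian variables is below $t$ times its mean with probability at most $\sqrt{et}$, by the exponential Markov inequality. Apply this first to $\|TGT\mathbf g_1\|^2$ given $X$, and then to $\sum_{j\ge2}(\mathbf g_j^\top TGT\mathbf g_1)^2$ given $X$ and $\mathbf g_1$. With probability at least $3/4$ we get $\|O^\top\Omega O\|\gtrsim\sqrt{\br/\delta}$.

So for some $i\le r$, the $(r+i)$-th smallest eigenvalue of $K(x)$ has modulus $\gtrsim\sqrt{\br/\delta}$ at $x=\vartheta$. By \eqref{eq:count} and continuity, it vanishes at $x=\wt s_i$. Between these two points $\|K'\|\lesssim\delta^{-1}$, by Theorem \ref{thm:value}, \eqref{eq:Mreal} and \eqref{eq:E2}. Hence $|\wt s_i-\vartheta|\gtrsim\sqrt{\br\delta}$.

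(b) Let the law of $x_{ij}$ put mass $n^{-2}$ at each of $\pm\phi_n$ and mass $1/2$ at $0$. Split the remaining mass equally between $\pm c_nn^{-1/2}$, where $c_n\to\sqrt2$ is chosen to make the variance $1/n$. This law satisfies (i) and (O1). Here $P=Q$ and $M=-PI$. We may assume $|\bu(1)|=\|\bu\|_\infty\asymp\mu$.

Condition on $x_{11}=0$, which preserves high probability events. The matrix $W=[\bU,\mu\ba_1,\mu\bb_1]$ has coherence $O(\mu)$. Theorem \ref{thm:law} and the proof of \eqref{eq:E2} give
\[
\|W^\top(G-M)(\wt s_1)W\|\prec\phi_n\mu^2+(n\delta)^{-1/2}\lesssim\phi_n\mu^2 .
\]
From $\bx=-G(\wt s_1)\bU\bz$ we then obtain, with $P=P(\wt s_1)$,
\[
\txi_1(1)=P\bu(1)z_1+O_\prec(\phi_n\mu\sqrt\delta),\qquad\tze_1(1)=P\bu(1)z_2+O_\prec(\phi_n\mu\sqrt\delta).
\]
By \eqref{eq:V}, $z_1^2+z_2^2\asymp\delta$ and $|z_1-z_2|\ll\sqrt\delta$. Therefore $\txi_1(1)\tze_1(1)\gtrsim\mu^2\delta$.

By the variational formula for the largest singular value, changing $x_{11}$ from $0$ to $\phi_n$ increases $\wt s_1$ by at least $\phi_n\txi_1(1)\tze_1(1)\gtrsim\phi_*\delta$. So, with high probability over the other entries, one of these two values of $x_{11}$ gives $|\wt s_1-\vartheta|\ge c\phi_*\delta$. Each value has probability at least $n^{-2}$. \qed

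\section{Proof of Theorem \ref{thm:alg}}

By Theorem \ref{thm:value}, $|\wt s_{k+1}-s_+|\prec(k/n)^{2/3}$. If $\delta_i\ge n^\varepsilon(\phi_*+(k/n)^{1/3})$, the same theorem gives $\wt s_i-s_+\asymp\delta_i^2\ge n^{2\varepsilon}(k/n)^{2/3}$. Hence $i\le\widehat r$ with high probability.

(a) We have just shown $\widehat r\ge r^+$. Theorem \ref{thm:stick} and \eqref{eq:rigid} give $|\wt s_{r^++1}-s_+|\prec\br^{2/3}$, so $\widehat r\le r^+$.

(b) Define $P_Z$ and $Q_Z$ like $\widehat P$ and $\widehat Q$, with $Z$ in place of $\widehat Z$. Let $x=s_++\kappa$ range over the points of \eqref{eq:E2}. By \eqref{eq:ave} with $T=I_p\oplus0$, a net argument and Lemma \ref{lem:disc}, we have, simultaneously for all such $x$,
\[
|P_Z-P|+\kappa|P_Z'-P'|\prec(n\kappa)^{-1}.
\]
The same holds for $Q$, because $nQ_Z-pP_Z=(n-p)/x=nQ-pP$.

The matrix $\widehat Z-Z$ has rank at most $2k$, so the two singular value counting functions differ by at most $2k$. Both sets of singular values lie in $[0,s_1]$, since $\wt s_{k+1}\le s_1$. On this interval, $s\mapsto x/(x^2-s^2)$ and its derivative in $x$ are monotone, and are $O(\kappa^{-1})$ and $O(\kappa^{-2})$. Integration by parts gives
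\[
|\widehat P-P|+|\widehat Q-Q|+\kappa\big(|\widehat P'-P'|+|\widehat Q'-Q'|\big)\prec\frac k{n\kappa}.
\]
Take $x=\wt s_i$, so that $\kappa\asymp\delta_i^2$, and put $\cE=\sqrt{k/(n\delta_i)}$. Then $k/(n\delta_i^2)\le\cE\le n^{-\varepsilon}\delta_i$ and $\psi_i\le\cE$. Since $|\wt s_i-\vartheta_i|\prec\psi_i\delta_i$, \eqref{eq:Mreal} yields
\[
|\widehat P(\wt s_i)-P(\vartheta_i)|\prec\cE,\qquad|\widehat P'(\wt s_i)-P'(\vartheta_i)|\prec\cE/\delta_i^2,
\]
and likewise for $Q$. As $P,Q\asymp1$ and $-P',-Q'\asymp\delta_i^{-1}$ at $\vartheta_i$, we get $|\widehat\varphi_i-\varphi_i^*|\prec\cE$. The bounds for $\widehat a_{1,i}$, $\widehat a_{2,i}$ and $\widehat d_i$ follow, using $P(\vartheta_i)Q(\vartheta_i)=d_i^{-2}$. Finally, Theorem \ref{thm:vector}(b) replaces $\varphi_i^*$ by $\txi_i^\top S\tze_i$. \qed

\end{document}
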